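# Multicommodity Production Planning with Shared Resources: The Limits of Qualitative Analysis

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ciurria-Infosino, Granot, Granot, and Veinott (2015) study convex-cost production planning in which products interact only through their total production, sales, and inventory. In their model, a change in the cost of one activity need move no other activity by more than that activity itself moves. We determine how far this ripple theorem extends when subsets of products share production, sales, or storage resources with positive, rational, time-invariant consumption rates. For each fixed resource structure, the worst-case amplification over $n$ periods is either 1 or 2 in suitable units, or it is $2^{\Theta(n)}$. A simple test tells which. Three products, one production line, and one storage room used by two of the products already give exponential amplification. For every structure that fails the test, restricting the second derivatives of the costs to $[1,\Gamma]$ reduces the worst case over all horizons to $\Theta(\sqrt\Gamma)$. Finally, suppose each activity in each period may be declared fixed, costless, or general. Deciding whether two activities are complements then takes polynomial time in the original model, but is coNP-complete for five products, one line, and one such room.

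*Keywords:* qualitative analysis; ripple theorem; substitutes and complements; shared resources; dynamic production planning

## 1. Introduction

This paper identifies the patterns of resource sharing for which the ripple theorem of multicommodity production planning survives, and shows that for all other patterns it fails by an exponential factor. The starting point is the theory of Ciurria-Infosino et al. (2015), which predicts the direction and size of the response to a parameter change without solving any optimization problem. Their products interact only through plantwide totals. Yet a machine may serve one product family, a cold room may hold only the perishable items, and units of different products may occupy different volumes.

To see what is at stake, consider the example with which they open. Products share a production line, and the lower bound on total production in one period is raised by $\delta$. Their theory says that no product's sales fall in any period and that no variable moves by more than $\delta$. Now let two of three products also share a cold room. Can sales fall? Can they fall by much more than $\delta$?

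Both can happen. With $5m+3$ periods, we give a linear program in which raising the bound by $2^{-m}$ lowers total sales by a full unit. The example belongs to a complete classification.

- The ripple theorem holds for nested families of production and sales resources, with storage shared by all linked products or by none. It also holds, up to a factor of 2, for storage shared only in pairs when no production or sales resource is attached. Up to units and independent combinations, every other structure has exponential amplification (Theorem 1).
- For each of these other structures, the best horizon-free bound under smooth costs is of the order of the square root of the curvature ratio (Theorem 2).
- Consider structures with unit consumption rates in which products come in classes of at least three that use the same resources. For these, the same test separates polynomial from coNP-complete recognition of complements, when activities may be fixed or costless period by period (Theorem 3).

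Granot and Veinott (1985) proved the ripple and monotonicity theorems for single-commodity networks. Reductions of multicommodity problems to such networks go back to Veinott (1969), Evans (1978), and Soun and Truemper (1980). Ciurria-Infosino et al. (2014, 2015) use a reduction of this kind for models with one aggregate commodity. Our network for nested families is a direct extension of their rolodex graph.

Gautier and Granot (1996) treat networks with gains. Gautier et al. (1998) extend the theory to separable convex programs with arbitrary linear constraints, and note that NP-complete problems arise in that generality. The resulting ripple constant is now called the circuit imbalance (Ekbatani et al. 2022). These works reduce the question to the elementary vectors of a subspace. Our task is to determine how those vectors behave in planning models.

The closest classification we know is that of Fu et al. (2026), who determine when a represented tensor product of binary matroids is regular. If one unimodular family of resources applies alike to production, sales, and storage, their theorem decides whether the ripple constant is 1. Our classification lets the three families differ, allows general consumption rates, and gives the order of growth.

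We also borrow three techniques. Itai (1978) and De Loera and Onn (2006) encode arithmetic in multicommodity systems that grow with the input; here the products and resources stay fixed and only the horizon grows. Subset-sum reductions for degeneracy questions appear in Chandrasekaran et al. (1982). Our treatment of pairwise storage uses the rounding idea familiar from systems with two variables per constraint (Hochbaum et al. 1993).

The paper is organized as follows. In §2 we state the model. In §3 we classify resource structures by their ripples and give examples. In §4 we turn to substitutes and complements, and §5 summarizes. Proofs are collected in the appendix.

## 2. Convex-Cost Production Planning with Shared Resources

### 2.1. Formulation

**2.1.1. Decision Variables and Constraints.** There are $\kappa$ products and $n\ge2$ periods. Write $p_i^k$, $s_i^k$, and $h_i^k$ for the production, sales, and ending inventory of product $k$ in period $i$, with $h_0^k\equiv h_n^k\equiv0$. These satisfy

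$$p_i^k-s_i^k+h_{i-1}^k-h_i^k=0,\qquad 1\le i\le n.\tag{1}$$

A *resource* $r$ has a type (production, sales, or storage), a set of at least two products, also denoted by $r$, and a positive rational rate $\alpha_{rk}$ for each $k\in r$. The *load* of a production resource in period $i$ is $p_i^r=\sum_{k\in r}\alpha_{rk}p_i^k$. Sales loads $s_i^r$ and storage loads $h_i^r$ are defined in the same way. Production and sales resources are called *flow resources*.

A *structure* $\Sigma$ consists of the products and a finite list of resources, the same in every period. The variables and loads are the *activities*. A *schedule* is a vector of activity levels satisfying (1) and the definitions of the loads. The schedules form a linear space $L_n$.

**2.1.2. Units.** A structure is *0–1* if all its rates equal 1. In a 0–1 structure we identify resources having the same type and set. The models of Ciurria-Infosino et al. (2015) are the 0–1 structures in which every resource contains every product.

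Call $\Sigma$ *balanced* if $\alpha_{rk}=\mu_r\beta_k$ for some positive $\mu_r$ and $\beta_k$. It is then 0–1 after a change to *natural units*. Consider the bipartite graph that joins each resource to its products. A cycle $k_0,r_1,k_1,\dots,r_\nu,k_\nu=k_0$ in this graph has *gain*

$$g=\prod_{j=1}^{\nu}\frac{\alpha_{r_jk_{j-1}}}{\alpha_{r_jk_j}}.$$

Defining $\mu$ and $\beta$ along a spanning forest shows that $\Sigma$ is balanced if and only if every cycle has gain 1. The *components* of $\Sigma$ are the connected components of this graph.

**2.1.3. Costs.** An *instance* assigns to each activity $e$ a proper, lower semicontinuous convex function $c_e:\mathbb R\to\mathbb R\cup\{+\infty\}$. The problem is to minimize $\sum_e c_e(x_e)$ over $x\in L_n$. Infinite costs express bounds, including nonnegativity. A *change at $a$* is a pair of instances, both having optimal schedules, that differ only in $c_a$.

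The *ripple constant* $\rho_n$ is the least $\rho$ with the following property. For every change at an activity $a$ and every schedule $x$ optimal before it, some schedule $x'$ optimal after it satisfies

$$|x'_b-x_b|\le\rho\,|x'_a-x_a|\quad\text{for all activities }b.\tag{2}$$

The ripple theorem gives $\rho_n=1$ in the models of Ciurria-Infosino et al. (2015).

### 2.2. Reduction to Elementary Vectors

A nonzero vector $z$ in a subspace $L$ is *elementary* if every vector of $L$ whose support lies within that of $z$ is a multiple of $z$. The following lemma is known in substance (Granot and Veinott 1985, Gautier et al. 1998).

**Lemma 1 (Optimal Responses).** *Consider the minimization of separable convex costs over a subspace $L$.*

(i) *For every change at $a$ and every $x$ optimal before it, there is an $x'$ optimal after it such that $x'-x$ is a possibly empty sum of elementary vectors $z$ with $z_a\ne0$, no two of which have opposite signs in any coordinate.*

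(ii) *Every elementary $z$ with $z_a\ne0$ equals $x'-x$ for some change at $a$ with unique optima $x$ and $x'$.*

*Hence $\rho_n$ is the largest ratio $|z_b/z_a|$ over elementary $z\in L_n$ and activities $a,b$ with $z_a\neq0$.*

## 3. Qualitative Results: The Size of Ripples

### 3.1. Conflicts Between Resources

Two resources with a common product are in *conflict* in each of the following cases.

- **(C1)** Both are production resources, or both are sales resources, and neither set contains the other.
- **(C2)** One is a flow resource $P$, the other is a storage resource $W$, and $P\not\subseteq W$.
- **(C3)** Both are storage resources, their sets differ, and one of them has at least three products.

A family of sets is *laminar* if any two of its members are disjoint or nested. Call a component *hierarchical* if its production sets are laminar, its sales sets are laminar, and each storage set, if there is any, contains all its products. Call it *pairwise* if it has no flow resource and each storage set has two products. The storage sets of a pairwise component are the edges of its *storage graph*.

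**Lemma 2 (Characterization of Conflict-Free Structures).** *A structure has no conflict if and only if each of its components is hierarchical or pairwise.*

### 3.2. The Classification

**Theorem 1 (Characterization of Bounded Ripples).** *Let $\Sigma$ be a structure and $n\ge2$.*

(i) *Suppose $\Sigma$ is balanced and has no conflict. In natural units, $\rho_n=2$ if the storage graph of some pairwise component has an odd cycle, and $\rho_n=1$ otherwise.*

(ii) *If $\Sigma$ is balanced and has a conflict, then $\rho_n\ge2^{\lfloor(n-2)/7\rfloor}$.*

(iii) *If $\Sigma$ is not balanced, it has a cycle of gain $g>1$, and $\rho_n\ge g^{\lfloor(n-2)/(2\kappa+1)\rfloor}$.*

*In cases* (ii) *and* (iii), *$\rho_n=2^{\Theta(n)}$ for fixed $\Sigma$.*

Thus no structure has unbounded ripples of polynomial size. The theorem also shows that storage differs sharply from production and sales. Take any model of Ciurria-Infosino et al. (2015) with at least one aggregate cost. Adding laminar families of production and sales resources with unit rates leaves $\rho_n=1$. Adding a single storage resource that omits some product creates a conflict of type (C2) or (C3).

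### 3.3. Applications

The lower bounds need neither negative quantities nor nonlinear costs, as the first example shows.

**Example 1 (A Cold Room).** Three products share a line $P=\{1,2,3\}$, and two of them share a room $W=\{2,3\}$, all at unit rates. Let $n=5m+3$ with $m\ge1$. There is a linear program with positive production costs, holding costs, and prices that has the following properties. Its only constraints besides (1) are nonnegativity, upper bounds on activities, and the requirement $p_1^P\ge9$.

- In the unique optimal schedule, each product sells 2 units in each period.
- If the requirement becomes $p_1^P\ge9+2^{-m}$, the optimum is again unique, and total production in period 1 rises by $2^{-m}$.
- Sales of product 3 in period $n$ fall from 2 to 1, and no other sales change.

Without the room, Example 2 of Ciurria-Infosino et al. (2015) rules out any fall in sales and bounds every change by $2^{-m}$.

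**Example 2 (Unequal Volumes).** Two products share a line with load $p^1+p^2$ and a warehouse with load $h^1+\theta h^2$. At $\theta=1$ the ripple constant is 1. For $\theta>1$,

$$\rho_n\ge\Big(\frac{\theta}{\theta-1}\Big)^{\lfloor(n-2)/2\rfloor}.$$

This bound grows as the products become more alike. A difference in volume of one percent gives $\rho_8>10^6$. The ripple theorem therefore does not hold even approximately when the rates are approximately equal.

### 3.4. Smooth Costs

One may ask whether large ripples require hard constraints. Let $\rho_n(\Gamma)$ be the least constant in (2) when all cost functions, before and after the change, are twice differentiable with $1\le c_e''\le\Gamma$.

**Theorem 2 (Sharp Ripple Bound for Smooth Costs).** *Suppose $\Sigma$ is unbalanced or has a conflict. There are constants $c,C>0$, depending only on $\Sigma$, such that for all $\Gamma\ge1$,*

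$$\rho_n(\Gamma)\le C\sqrt\Gamma\ \ \text{for all }n,\qquad \rho_n(\Gamma)\ge c\sqrt\Gamma\ \ \text{for all }n\ge C(1+\log\Gamma).$$

*The lower bound is attained with quadratic costs.*

For the remaining structures, Theorem 1 gives $\rho_n(\Gamma)\le2$ in natural units, whatever the value of $\Gamma$.

## 4. Qualitative Results: Substitutes and Complements

Ciurria-Infosino et al. (2015, §4) obtain additional sign predictions by assuming that certain aggregate costs vanish. We allow such information to be given activity by activity.

A *scenario* labels each activity in each period as *fixed*, *costless*, or *general*. An instance respects the scenario if each fixed activity is confined to one value and each costless activity has zero cost. A fixed activity may represent a binding capacity or a contracted sale, and a costless one a capacity with ample slack.

Two general activities $a$ and $b$ are *complements* if, for every change at $a$ that respects the scenario and every $x$ optimal before it, some $x'$ optimal after it has $(x'_a-x_a)(x'_b-x_b)\ge0$. They are *substitutes* if the same holds with $\le$, and *conformal* if they are complements or substitutes.

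Let $L'$ be the projection onto the general activities of the schedules that vanish on the fixed activities. The feasible levels of the general activities form a translate of $L'$. By Lemma 1, $a$ and $b$ are complements exactly when $z_az_b\ge0$ for every elementary $z\in L'$, and likewise for substitutes. For networks this is the usual definition by simple cycles.

The proof of Theorem 1 yields a sign rule that Ciurria-Infosino et al. (2015, §4.3.3) obtain for two products.

**Corollary 1 (Conformality under Pairwise Storage).** *Consider a pairwise 0–1 component with a bipartite storage graph, and let all activities be general. For any two periods, inventories of products on the same side are complements, and inventories of products on opposite sides are substitutes.*

In general, signs are hard to predict once there is a conflict. Call two products *twins* if they use the same resources. The input to the following problems is a scenario, listed period by period, together with two general activities.

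**Theorem 3 (Complexity of Conformality).**

(i) *For 0–1 structures whose components are all hierarchical, one can decide in polynomial time whether two activities are complements, substitutes, or conformal.*

(ii) *Fix a 0–1 structure that has a conflict and in which every product has at least two twins. Deciding whether two activities are complements is coNP-complete, and so is deciding whether they are conformal.*

(iii) *The conclusions of* (ii) *also hold for the 0–1 structure with five products, one production resource used by all five, and one storage resource used by two.*

If every product has two twins, no resource has exactly two products. By Lemma 2, parts (i) and (ii) then cover all such 0–1 structures. Part (i) includes the model of Ciurria-Infosino et al. (2015), and part (iii) adds one room to it.

## 5. Summary and Discussion of the Results

Table 1 collects the bounds. Whether a planning model admits a horizon-free ripple theorem is decided by a check of its units and an inspection of its resources two at a time.

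**Table 1. Ripple Constants by Resource Structure**

| Structure | $\rho_n$ | $\sup_n\rho_n(\Gamma)$ |
|---|---|---|
| 0–1, no conflict, no odd storage cycle | $1$ | $1$ |
| 0–1, no conflict, an odd storage cycle | $2$ | at most $2$ |
| Unbalanced, or with a conflict | $2^{\Theta(n)}$ | $\Theta(\sqrt\Gamma)$ |

These are worst-case statements, and the constructions use costs or bounds that vary over time. We have not determined the exact base of the exponential growth. Theorem 3 also leaves open the complexity of conformality for unbalanced structures and for many with few twins, including that of Example 1.

## Appendix

Throughout, $\|\cdot\|$ is the Euclidean norm and $\mathbf e_k$ is the $k$th unit vector.

**Proof of Lemma 1.** Let $x''$ be optimal after the change. Every vector in a subspace is a sum of elementary vectors whose nonzero entries agree with it in sign (Rockafellar 1969). Decompose $x''-x$ in this way, and let $w$ be the sum of the terms that vanish at $a$.

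Each $w_e$ lies between 0 and $x''_e-x_e$. By convexity, for $e\ne a$,

$$c_e(x_e+w_e)+c_e(x''_e-w_e)\le c_e(x_e)+c_e(x''_e).$$

Since $w_a=0$, the old cost of $x+w$ plus the new cost of $x''-w$ is at most the sum of the two optimal values. Hence $x'=x''-w$ is optimal after the change, which proves (i).

For (ii), fix all coordinates outside the support of $z$ at zero. Fix $a$ at 0 before the change and at $z_a$ after it, and let the other costs be zero.

The formula for $\rho_n$ follows because the terms in (i) do not cancel in coordinate $a$. ∎

**Proof of Lemma 2.** Hierarchical and pairwise components clearly contain no conflict. Conversely, take a component without conflicts. Its production sets and its sales sets are laminar by (C1), so it is hierarchical if it has no storage resource.

Suppose some storage set $W$ meets no different storage set. By (C2), every resource meeting $W$ lies inside $W$. Thus $W$ contains all products of the component, which is again hierarchical.

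Otherwise each storage set meets a different one, and all are pairs by (C3). If there were a flow resource, connectivity would give a flow resource $P$ meeting a pair $W$, and (C2) would force $P=W$. But $W$ meets a different pair $W'$, and then $P$ and $W'$ conflict. So the component is pairwise. ∎

**Proof of Theorem 1(i) and Corollary 1.** The space $L_n$ is a direct sum over components, so we treat one component at a time. Always $\rho_n\ge1$.

*Hierarchical components.* Let $K$ be the set of products. If the total inventories $h_i^K$ are not already activities, adjoin them. This cannot lower $\rho_n$, because they may be given zero cost.

For each period $i$, create a node $(k,i)$ for each product, a node $(r,i)$ for each flow resource, and a root $(0,i)$. The *production parent* of a product or production resource is the smallest production resource strictly containing it, or the root if there is none. Define sales parents in the same way. Add the following arcs.

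- Each production activity runs from the production parent to its own node.
- Each sales activity runs from its own node to the sales parent.
- The inventory $h_i^k$ runs from $(k,i)$ to $(k,i+1)$.
- The total $h_i^K$ runs from $(0,i+1)$ to $(0,i)$.

Conservation of flow at product nodes is (1), and at resource nodes it defines the loads. At the roots it says that $h_i^K-h_{i-1}^K$ equals total production less total sales. Given (1), this is equivalent to $h_i^K=\sum_kh_i^k$. Thus $L_n$ is the space of circulations of a graph. Its elementary vectors are the multiples of signed simple cycles, so $\rho_n=1$.

*Pairwise components.* Let $z$ be elementary. Suppose both $p_i^k$ and $s_i^k$ are nonzero in $z$ for some $i$ and $k$. Then $z$ is a multiple of the schedule that produces and sells one unit of $k$ in period $i$, and its ratios are 1. So assume that at most one of each such pair is nonzero. Some inventory of $z$ is then nonzero.

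Let $\tilde h_i^k=\operatorname{sign}(h_i^k)$. Whenever $\tilde h_i^k\ne\tilde h_{i-1}^k$, we have $h_i^k\ne h_{i-1}^k$, so exactly one of $p_i^k,s_i^k$ is nonzero. Use that activity to carry the difference, and set all other production and sales to zero. This defines a nonzero schedule $\tilde z$.

Since $h_i^k+h_i^l=0$ implies $\tilde h_i^k+\tilde h_i^l=0$, the support of $\tilde z$ lies within that of $z$. Hence $z$ is a multiple of $\tilde z$. The entries of $\tilde z$ lie in $\{0,\pm1,\pm2\}$, so $\rho_n\le2$.

If the storage graph is bipartite, let $\varepsilon_k=\pm1$ according to the side of $k$. Replacing $z$ by $-z$ if necessary, assume that $\eta=\max_{i,k}\varepsilon_kh_i^k$ is positive. Repeat the construction with $\tilde h_i^k=\varepsilon_k$ where $\varepsilon_kh_i^k=\eta$, and $\tilde h_i^k=0$ elsewhere.

On an edge $\{k,l\}$, a zero load means $\varepsilon_kh_i^k=\varepsilon_lh_i^l$. So the support condition holds again, and now all entries lie in $\{0,\pm1\}$. This gives $\rho_n=1$. Moreover, $\varepsilon_k\tilde h_i^k\ge0$ for all $i$ and $k$, which proves Corollary 1.

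If the storage graph has an odd cycle, set the following to zero: all sales, all inventories except those of the cycle's products in period 1, and the period-1 loads of all but one edge of the cycle. The remaining schedules form a line, on which the inventories along the cycle are $t,-t,\dots,t$. The last edge has load $2t$, so $\rho_n\ge2$. ∎

### Steps and Amplifiers

A *step* occupies one period $i<n$. It specifies a set $M$ of products and a list of $|M|$ activities of that period. It fixes the listed activities, all sales of products, and the production of every product outside $M$. If the list contains sales loads, the roles of production and sales are interchanged.

We use the following steps. The last column gives the effect on the inventory vector $h$ when the fixed activities are zero. Coordinates not mentioned are unchanged.

| Step | $M$ | List | Effect |
|---|---|---|---|
| erase$(k)$ | $k$ | $h^k$ | $h^k$ becomes 0 |
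| fill$(k;W)$, $k\in W$ | $k$ | $h^W$ | $h^k$ takes the value that makes the load of $W$ zero |
| move$(k,l;P)$, $k,l\in P$ | $k,l$ | $p^P,h^k$ | $(\alpha_{Pk}/\alpha_{Pl})h^k$ is added to $h^l$, and $h^k$ becomes 0 |
| split | $1,2,3$ | $p^P,p^Q,h^2$ | $h^2$ is added to $h^1$ and to $h^3$, and then becomes 0 |
| keep$(k)$ | all $l\ne k$ | all $h^l$, $l\ne k$ | every $h^l$ with $l\neq k$ becomes 0 |

The step split is used only at unit rates, with $1\in P\setminus Q$, $2\in P\cap Q$, and $3\in Q\setminus P$.

In every step, the coefficients of the listed activities on $M$ form a nonsingular matrix. Therefore the incoming inventories and the values of the fixed activities determine all activities of the period linearly.

An *amplifier* of length $\tau$ and gain $\gamma$, where $|\gamma|>1$, is a sequence of $\tau$ steps that ends with keep$(k)$ and maps $\mathbf e_k$ to $\gamma\mathbf e_k$. This notion does not depend on units.

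**Lemma 3 (Repeated Amplification).** *Given an amplifier, there is a constant $C_0\ge1$ with the following property. For all $m\ge0$ and $n\ge\tau m+2$, there are activities $a,b$ and a set $F$ of activities with $a\notin F$ such that:*

(i) *some $z\in L_n$ has $z_F=0$, $z_a=1$, and $\|z\|\le C_0|\gamma|^m$;*

(ii) *every $d\in L_n$ satisfies $|d_b-\gamma^md_a|\le C_0|\gamma|^m\|d_F\|$.*

*In particular, $\rho_n\ge|\gamma|^{\lfloor(n-2)/\tau\rfloor}$.*

**Proof.** Let $a=p_1^k$ and $b=h_{\tau m+1}^k$. In period 1, fix all sales and the production of the other products. In the next $\tau m$ periods, run $m$ copies of the amplifier. Let $F$ be the set of activities so fixed.

For $d\in L_n$, let $y_j$ be the inventory vector after copy $j$, with $y_0$ the one after period 1. Let $f_j$ be the values of the fixed activities in copy $j$, with $f_0$ those in period 1. There are matrices $A,B,B_0$, independent of $m$ and $n$, such that

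$$y_0=d_a\mathbf e_k+B_0f_0,\qquad y_j=Ay_{j-1}+Bf_j.$$

The range of $A$ is spanned by $\mathbf e_k$, and $A\mathbf e_k=\gamma\mathbf e_k$. Thus $A^j=\gamma^{j-1}A$ for $j\ge1$, and

$$\|y_m-\gamma^md_a\mathbf e_k\|\le\text{const}\cdot\sum_{j=0}^m|\gamma|^{m-j}\|f_j\|.$$

The Cauchy–Schwarz inequality and $|\gamma|>1$ give (ii).

For (i), take $z_a=1$ and all $f_j=0$. Clear the inventory through production in period $\tau m+2$, and let all later activities vanish. The activities in copy $j$ are $O(|\gamma|^j)$, and summing the geometric series gives (i).

Finally, fix $F$ at zero, fix $a$ at 0 and then at 1, and let all other costs vanish. By (ii), activity $b$ moves from 0 to $\gamma^m$. ∎

**Proof of Theorem 1(ii) and (iii).** For (ii), work in natural units. We give an amplifier of gain 2 and length at most 7 for each conflict. Each vector shows the inventories of the named products after the step. All other inventories remain zero.

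*(C1).* Choose $1\in P\setminus Q$, $2\in P\cap Q$, and $3\in Q\setminus P$. Start from $(0,1,0)$.

> split: $(1,0,1)$; move$(1,2;P)$: $(0,1,1)$; move$(3,2;Q)$: $(0,2,0)$; keep$(2)$.

*(C2).* Choose $1\in P\setminus W$, $2\in P\cap W$, and $3\in W\setminus\{2\}$. It does not matter whether $3\in P$. Start from $(0,1,0)$.

> fill$(3;W)$: $(0,1,-1)$; move$(2,1;P)$: $(1,0,-1)$; fill$(2;W)$: $(1,1,-1)$; move$(1,2;P)$: $(0,2,-1)$; keep$(2)$.

*(C3), with at least two common products.* Name the sets $V$ and $W$ so that $V\not\subseteq W$. Choose $1,2\in V\cap W$ and $3\in V\setminus W$. Start from $(1,0,0)$.

> fill$(3;V)$: $(1,0,-1)$; fill$(2;W)$: $(1,-1,-1)$; fill$(1;V)$: $(2,-1,-1)$; keep$(1)$.

*(C3), with one common product.* Name the sets so that $|V|\ge3$. Choose $1,2\in V\setminus W$, $3\in V\cap W$, and $4\in W\setminus V$. Start from $(1,0,0,0)$.

> fill$(3;V)$: $(1,0,-1,0)$; fill$(4;W)$: $(1,0,-1,1)$; erase$(3)$: $(1,0,0,1)$; fill$(2;V)$: $(1,-1,0,1)$; fill$(3;W)$: $(1,-1,-1,1)$; fill$(1;V)$: $(2,-1,-1,1)$; keep$(1)$.

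Lemma 3 now gives (ii).

For (iii), take a simple cycle whose gain is not 1, and orient it so that $g>1$. It contains $\nu\le\kappa$ resources. For $j=1,\dots,\nu$, proceed as follows.

- If $r_j$ is a flow resource, apply move$(k_{j-1},k_j;r_j)$.
- If $r_j$ is a storage resource, apply fill$(k_j;r_j)$ and then erase$(k_{j-1})$.

In either case $\mathbf e_{k_{j-1}}$ is mapped to $\pm(\alpha_{r_jk_{j-1}}/\alpha_{r_jk_j})\mathbf e_{k_j}$. Ending with keep$(k_0)$ gives an amplifier of gain $\pm g$ and length at most $2\kappa+1$. Lemma 3 gives (iii).

For the upper bound, clear denominators and write $L_n$ as the kernel of an integer matrix with $O(n)$ rows of bounded norm. By Cramer's rule, each elementary vector has a multiple whose nonzero entries are, up to sign, minors of this matrix. These are nonzero integers, of size at most $2^{O(n)}$ by Hadamard's inequality. Hence $\rho_n\le2^{O(n)}$. ∎

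**Verification of Example 1.** Let $a=p_1^P$, and define a set $F$ of activities as follows.

- In period 1, take all sales, $p^1$, and $p^3$.
- In the next $5m$ periods, take the activities fixed by $m$ copies of the (C2) amplifier.
- In period $5m+2$, take those fixed by fill$(3;W)$.
- In period $n$, take $s^1$, $s^2$, and $p^3$.

The activities in $F\cup\{a\}$ determine the schedule. Let $z$ be the schedule with $z_F=0$ and $z_a=1$. It enters period $n$ with inventory $2^m(0,1,-1)$, so it has $p_n^2=s_n^3=-2^m$. Its other sales are zero, and none of its product-level entries exceeds $2^m$ in absolute value.

Let $x^\circ$ be the schedule in which all sales equal 2 and all inventories in periods $1,\dots,n-1$ equal 1. Each product's production is then 3 in period 1, 1 in period $n$, and 2 in between. Consider the program

$$\min\ x_a-\sum_{e\in F}x_e\quad\text{subject to}\quad x\in L_n,\ \ x\ge0,\ \ x_F\le x_F^\circ,\ \ x_a\ge9+\delta.$$

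For $0\le\delta\le2^{-m}$, the schedule $x^\circ+\delta z$ is nonnegative and meets all the bounds on $F\cup\{a\}$ with equality. It is therefore the unique optimum.

When the objective is written in the product variables, its coefficients lie in $[-2,1]$. Add $3i$ times the left side of (1), for every $i$ and $k$. The objective is unchanged on $L_n$. The coefficients of $p_i^k$, $h_i^k$, and $s_i^k$ change by $3i$, $3$, and $-3i$, respectively. All production costs, holding costs, and prices are now positive. ∎

**Verification of Example 2.** Use the step with $M=\{1,2\}$ that lists the production load and the storage load. Its matrix is nonsingular because $\theta\ne1$. It maps $(1,0)$ to $(\theta,-1)/(\theta-1)$. Followed by keep$(1)$, it is an amplifier of length 2 and gain $\theta/(\theta-1)$. ∎

**Proof of Theorem 2.** *Upper bound.* For each activity $a$ there is a schedule $v$ with $v_a=1$ and $\|v\|\le C_1$, where $C_1$ depends only on $\Sigma$. To obtain it, produce a suitable amount of one product and sell it in the same period or the next.

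Let $x$ and $x'$ be the optima before and after a change at $a$, and put $d=x'-x$. Subtracting their first-order conditions gives

$$\sum_{e\ne a}\lambda_ed_ew_e=0\quad\text{for all }w\in L_n\text{ with }w_a=0,$$

where $\lambda_e\in[1,\Gamma]$ by the mean value theorem. Take $w=d-d_av$ and apply the Cauchy–Schwarz inequality. This yields $\sum_{e\ne a}\lambda_ed_e^2\le\Gamma C_1^2d_a^2$. Hence $|d_b|\le C_1\sqrt\Gamma\,|d_a|$ for every $b\ne a$.

*Lower bound.* By the proof of Theorem 1, $\Sigma$ has an amplifier. If $\sqrt\Gamma<2C_0^2$, the trivial bound $\rho_n(\Gamma)\ge1$ suffices. Otherwise, let $m\ge0$ be the largest integer with $|\gamma|^m\le\sqrt\Gamma/(2C_0^2)$. Then $\tau m+2=O(1+\log\Gamma)$.

For $n\ge\tau m+2$, take $a,b,F$, and $z$ from Lemma 3. Let $c_e(t)=\Gamma t^2/2$ for $e\in F$, and let $c_e(t)=t^2/2$ otherwise. The optimum is 0. Now change $c_a(t)$ to $t^2/2-t$. A small positive multiple of $z$ has negative cost, so the new optimum $x'$ has $x'_a>0$.

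The vector $d=x'/x'_a$ minimizes $\sum_{e\ne a}c_e(d_e)$ over schedules with $d_a=1$. Comparing it with $z$ gives

$$\Gamma\|d_F\|^2\le\|z\|^2\le C_0^2|\gamma|^{2m}.$$

By Lemma 3(ii) and the choice of $m$,

$$|d_b|\ge|\gamma|^m\Big(1-\frac{C_0^2|\gamma|^m}{\sqrt\Gamma}\Big)\ge\frac{|\gamma|^m}{2}\ge\frac{\sqrt\Gamma}{4C_0^2|\gamma|}.\qquad∎$$

**Proof of Theorem 3.** For (i), take the graph from the proof of Theorem 1(i), treating any adjoined activities as costless. Delete the fixed arcs and contract the costless ones. The circulations of the resulting graph form $L'$.

We must decide whether some simple cycle traverses $a$ and $b$ with a prescribed relative orientation. After subdividing these arcs so that their ends are distinct, this asks for two node-disjoint paths joining prescribed pairs of nodes in an undirected graph. That problem is solvable in polynomial time (Shiloach 1980).

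For (ii) and (iii), membership in coNP follows from Lemma 1. The support of an elementary vector of $L'$ is a certificate, from which Gaussian elimination recovers the vector and verifies that it is elementary. Nonconformality requires two such certificates. We prove hardness in three stages.

*Stage 1: Transferring and copying.* Choose products according to the conflict.

- For (C1) or (C2), choose $1,2,3$ as in the corresponding amplifier, and let $1',1''$ be twins of 1. The structure in (iii) is covered by the (C2) case.
- For (C3), name the storage sets so that $V\not\subseteq W$. Use twins to choose $1,1',1''\in V\setminus W$ and $2,3,4\in V\cap W$.

Call the products $1,1',1'',2$ *slots*. Between operations, all inventories outside the slots are zero.

For distinct slots $k$ and $l$, the operation transfer$(k,l)$ adds $h^k$ to $h^l$ and sets $h^k$ to zero. For (C1) and (C2), it is move$(k,l;P)$. For (C3), it is the sequence

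> fill$(4;V)$, erase$(k)$, fill$(l;V)$, erase$(4)$,

which has this effect whenever $h^4=0$, whatever the value of $h^3$.

When $h^1=0$, the operation *copy* sets $h^1$ equal to $h^2$ and leaves everything else unchanged. For (C1), it is split followed by move$(3,2;Q)$. For (C2) and (C3), it is the sequence

> fill$(3;W)$, transfer$(2,1)$, fill$(2;W)$, erase$(3)$.

*Stage 2: Registers.* Store three registers $X,Y,Z$ in three slots, and leave the fourth slot empty. Transfers into the empty slot reach any arrangement in a bounded number of periods. We can therefore carry out each of the following instructions in a bounded number of periods.

- **$R\leftarrow R+R'$**, where $R=R'$ is allowed. Place $R'$ in slot 2 with slot 1 empty, copy, and transfer slot 1 into the slot of $R$.
- **$R\leftarrow$ new.** Use one period in which all sales of products, and the production of every product except the one holding $R$, are fixed. The register then holds an arbitrary new value.
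- **Read $R$.** Use one period in which the production and sales of every product are fixed, and declare the inventory holding $R$ general.

Close any such program with a last period in which only the sales of products are fixed. Declare every activity that has not been labeled costless. In the resulting scenario, $L'$ is exactly the set of vectors of readings obtained as the new values range over the reals.

For an integer $0\le w<2^\ell$, the update $R\leftarrow2^\ell R+wY$ with $R\ne Y$ takes $O(\ell)$ instructions. For each of the $\ell$ bits of $w$, starting with the most significant, double $R$ and then add $Y$ if the bit is 1.

*Stage 3: The reduction.* Subset Sum asks whether, for positive integers $w_1,\dots,w_N$ and $T$, some $J\subseteq\{1,\dots,N\}$ has $w(J)\equiv\sum_{j\in J}w_j=T$. It is NP-complete (Karp 1972). Let all the numbers have at most $\ell$ bits. Starting from zero registers, run the following program.

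1. Set $Y\leftarrow$ new, and call its value $y$.
2. For $j=1,\dots,N$: set $Z\leftarrow$ new, and call its value $u_j$; read $Z$; set $X\leftarrow X+Z$; set $Z\leftarrow2^\ell Z+w_jY$; read $Z$.
3. Set $X\leftarrow2^{\ell+1}X+(2T-1)Y$ and read $X$. This reading is activity $a$.
4. Add $Y$ to $X$ twice and read $X$. This reading is activity $b$.

The scenario has $O(N\ell)$ periods. The space $L'$ consists of the vectors with coordinates

$$u_j,\qquad v_j=2^\ell u_j+w_jy,\qquad z_a=2^{\ell+1}\sum_ju_j+(2T-1)y,\qquad z_b=z_a+2y.$$

For each $J$, let $z^J$ be the vector with $y=1$, with $v_j=0$ for $j\in J$, and with $u_j=0$ for $j\notin J$. These $N$ zero coordinates define a line in $L'$, so $z^J$ is elementary. Furthermore,

$$z^J_a\,z^J_b=4\big(T-w(J)\big)^2-1.\tag{3}$$

This is negative exactly when $w(J)=T$.

Conversely, let $z\in L'$ be elementary with $z_az_b<0$. Then $y\ne0$, so $u_j$ and $v_j$ cannot both vanish. Suppose that neither vanishes for some $j$. The vector with $y=0$ and $u=\mathbf e_j$ has support $\{u_j,v_j,a,b\}$, which lies within that of $z$. It is not a multiple of $z$, a contradiction. So exactly one of $u_j,v_j$ vanishes for each $j$, and $z$ is a multiple of some $z^J$.

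Thus $a$ and $b$ are complements if and only if the Subset Sum instance has no solution. They are never substitutes, because (3) is positive for $J=\emptyset$. Hence they are conformal under the same condition. ∎
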